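\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ncrk}{ncrk}

\numberwithin{equation}{section}

\title[Atoms of polynomials in Hankel type matrices]{Atoms of polynomials in independent Hankel type random matrices}
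\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hankel matrix, Reverse Circulant matrix, joint convergence, atoms, noncommutative rank, half commutation}
\subjclass[2020]{Primary 60B20, 15B52; secondary 15B05, 15A22, 46L54.}

\begin{document}

\begin{abstract}
Random matrices with link function $(i+j)\bmod\lfloor n/\theta\rfloor$ are Hankel for $\theta\le 1/2$ and Reverse Circulant for $\theta=1$. We take independent copies whose inputs are independent and standardized, and are either identically distributed or have uniformly bounded moments. For every $\theta>0$ we determine the atoms of the limiting spectral distribution of every self-adjoint matrix of polynomials in these copies. Two thresholds appear. With two or more copies, all non-constant self-adjoint polynomials have atomless limits if and only if $\theta\le 4/5$. All self-adjoint matrices of polynomials, in any number of copies, have the same atoms as for Wigner matrices if and only if $\theta\le 1/2$.
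\end{abstract}
\maketitle

\section{Introduction}
The \emph{empirical spectral distribution} (ESD) of a Hermitian matrix is the probability measure that gives equal weight to its eigenvalues, counted with multiplicity. If the ESDs of a sequence of random matrices converge weakly, almost surely, to a non-random probability measure, that measure is called the \emph{limiting spectral distribution} (LSD).

Basak, Bose and Mukherjee \cite{BBM} introduced the \emph{Hankel type} matrices
\begin{equation}\label{eq:model}
A_n^\theta=n^{-1/2}\big(\big(x_{(i+j)\bmod m}\big)\big)_{1\le i,j\le n},\qquad m=\lfloor n/\theta\rfloor,\quad \theta\in(0,\infty),
\end{equation}
built from a random input sequence $\{x_i\}$. The class joins the Hankel matrix \cite{BDJ}, obtained for $\theta\le1/2$, to the Reverse Circulant matrix \cite{BM}, obtained for $\theta=1$. They proved that the LSD $F_\theta$ exists and is continuous in $\theta$, and observed that for $\theta>1$ a proportion $1-1/\theta$ of the eigenvalues vanish.

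The two ends of this family differ most visibly when several independent copies $A_1,A_2,\dots$ are used. Reverse Circulant matrices \emph{half commute}, that is, $A_1A_2A_3=A_3A_2A_1$. Hence the LSD of $\mathrm{i}(A_1^2A_2-A_2A_1^2)$ is $\delta_0$ when $\theta=1$. Hankel matrices do not half commute. This suggests a question. As $\theta$ moves away from $1$, how long do the algebraic relations of the Reverse Circulant survive as atoms in the spectrum, and does any of them survive at the Hankel end?

For Wigner matrices the atoms are well understood. A non-constant self-adjoint polynomial in free semicircular variables has no atoms \cite{SS,MSW}. Mai, Speicher and Yin \cite{MSY} showed that the atoms of a matrix of such polynomials are given by its noncommutative rank. They obtained the same conclusion for bounded tuples that have maximal free entropy dimension or a dual system. Free variables with atoms are treated in \cite{ACSY}. Independent Hankel matrices, however, are not asymptotically free, and their limits are unbounded. Their joint moments converge \cite{BHS,BBGH}, and a recent description of the Hankel limit through circulant type matrices is given in \cite{BV}. We know of no earlier work on the atoms of polynomials in several Hankel matrices. On the algebraic side, the closest result we know is due to Landsberg \cite{Lan}. He showed that one particular family of linear matrices, defined by the exterior product, becomes invertible at suitable Toeplitz matrices. Derksen and Makam \cite{DM} used this to show that the noncommutative rank can be almost twice the commutative rank.

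We answer the question for all $\theta$, under either of the two standard assumptions on the inputs stated in Section \ref{sec:main}. We give a finite dimensional variational formula for the limiting proportion of zero singular values of a matrix of polynomials at generic Hankel type matrices (Theorem \ref{thm:formula}). We then show that this formula gives the atoms of the LSD, so that small non-zero eigenvalues create no further mass (Theorem \ref{thm:lsd}). For Hankel matrices the formula reduces to the noncommutative rank. Thus independent Hankel matrices produce exactly the same atoms as independent Wigner matrices. This fails for every $\theta>1/2$ once enough copies are used (Theorem \ref{thm:half}). For scalar polynomials in two or more copies, the threshold for the appearance of atoms is $\theta=4/5$ (Theorem \ref{thm:scalar}).

The paper is arranged as follows. Section \ref{sec:main} contains the notation and the statements. In Section \ref{sec:generic} we prove Theorems \ref{thm:formula} and \ref{thm:half} by studying a vector bundle on the projective line. Section \ref{sec:lsd} contains the proof of Theorem \ref{thm:lsd}, and Section \ref{sec:scalar} that of Theorem \ref{thm:scalar}.

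\section{Preliminaries and Main Results}\label{sec:main}
Fix $r\ge1$. Let $\mathbf A_n^\theta=(A_1,\dots,A_r)$ be the matrices \eqref{eq:model} formed from input sequences $\{x_i^{(a)}\}_{i\ge0}$, $1\le a\le r$. All the $x_i^{(a)}$ are real and independent, with mean $0$ and variance $1$. We impose one of the following.

\vskip8pt
\noindent{\bf Assumption 1.} $\sup_{i,a}\E|x_i^{(a)}|^k<\infty$ for every $k$.
\vskip8pt
\noindent{\bf Assumption 2.} Each of the $r$ sequences is identically distributed.
\vskip8pt

Let $Q=\sum_wM_w\,w$ be a matrix of polynomials in noncommuting variables $X_1,\dots,X_r$. Here $w$ runs over finitely many monomials and the $M_w$ are complex matrices. For a tuple $B$ of square matrices, put $Q(B)=\sum_wM_w\otimes w(B)$. Adjoints are defined by $X_a^*=X_a$. A \emph{pencil} is a matrix $L=M_0+\sum_aM_aX_a$ of degree at most one. We write $\nul$ for the dimension of the kernel.

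The \emph{noncommutative rank} $\ncrk Q$ is the rank of $Q$ over the free skew field. Equivalently, it is the least $k$ such that $Q=Q_1Q_2$ for matrices of polynomials $Q_1,Q_2$, where $Q_1$ has $k$ columns. We use two standard facts, for which see \cite[Section 5.8]{Coh} and \cite{FR}.

The first is Higman's \emph{linearization}. For each square $Q$ there are $e\ge0$ and a pencil $L$ such that $Q\oplus I_e=G_1LG_2$, where $G_1,G_2$ are matrices of polynomials with polynomial inverses. In particular $\nul Q(B)=\nul L(B)$ for all $B$, and $\ncrk L=\ncrk Q+e$. The second is that for a $d\times d$ pencil,
\begin{equation}\label{eq:cohn}
d-\ncrk L=\max\{\dim U-\dim W:\ M_aU\subset W\text{ for }0\le a\le r\},
\end{equation}
where $U,W$ are subspaces of $\CC^d$.

We also need the rank that belongs to half commuting variables. Following the usual $2\times2$ model for such variables (see \cite{BDV}), let
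\[
\xi_a=\xi_a(y,y')=\begin{pmatrix}0&y_a\\ y'_a&0\end{pmatrix},\qquad
h(Q)=\frac12\max_{y,y'\in\CC^r}\rank Q(\xi(y,y')).
\]
When $y,y'$ are not specified, they are commuting indeterminates.

\begin{lemma}\label{lem:div}
The $\xi_a$ lie in a division ring $\D$ of $2\times2$ matrices over $\CC(y,y')$, with $\CC\subset\D$. The number $h(Q)$ is the rank of $Q(\xi)$ over $\D$, and so is an integer.
\end{lemma}
\begin{proof}
Put $\bar\phi(y,y')=\phi(y',y)$. Let $\D$ be the ring of matrices
$\left(\begin{smallmatrix}\phi&\psi\\ \bar\psi&\bar\phi\end{smallmatrix}\right)$,
where $\phi$ is an even and $\psi$ an odd rational function of $(y,y')$. The degree of a non-zero $\phi\bar\phi$ is $0$ modulo $4$, and that of a non-zero $\psi\bar\psi$ is $2$ modulo $4$. So every non-zero element has non-zero determinant, and Cramer's rule shows that its inverse is in $\D$. Gaussian elimination over $\D$ gives the second statement.
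\end{proof}

Let $\cH(n,m)$ be the space of complex $n\times n$ matrices whose $(i,j)$ entry depends only on $(i+j)\bmod m$. From now on rows and columns are numbered from $0$, which does not change this space. For a square $Q$ define the \emph{generic nullity}
\begin{equation}\label{eq:nu}
\nu_\theta(Q)=\lim_{n\to\infty}\frac1n\min\big\{\nul Q(B):\ B\in\cH(n,\lfloor n/\theta\rfloor)^r\big\}.
\end{equation}

Two more pieces of notation are needed. For a $d\times d$ pencil $L$ and subspaces $U,W\subset\CC^d$, let $L_{U,W}$ be the induced pencil from $U$ to $\CC^d/W$. For a pencil $C=[C_1,C_2]$ with domain $E_1\oplus E_2$, and for $0\le\alpha\le1$, let
\begin{equation}\label{eq:kappa}
\kappa_C(\alpha)=\max_{U\subset E_1,\,W\subset E_2}\big\{\alpha\dim U+(1-\alpha)\dim W-h(C|_{U\oplus W})\big\}.
\end{equation}
This is a maximum of finitely many affine functions of $\alpha$, one of which is zero.

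\begin{theorem}\label{thm:formula}
For every $\theta>0$ and every square $Q$, the limit \eqref{eq:nu} exists and lies in $\Z+\theta^{-1}\Z$. For a $d\times d$ pencil $L$ with constant term $M_0$ it is given as follows.

\noindent(i) If $\theta\le1$ and $C=[L,I_d]$, then
\[
\nu_\theta(L)=\frac{\kappa_C(\theta)}{\theta}=\max_{U,W\subset\CC^d}\Big\{\dim U-\dim W-\frac1\theta\,h(L_{U,W})\Big\}.
\]

\noindent(ii) If $\theta\ge1$, $\ell=\lfloor\theta\rfloor$ and $C=[L((\ell+1)X),L(\ell X)]$, then
\[
\nu_\theta(L)=\Big(1-\frac1\theta\Big)\nul M_0+\frac{\kappa_C(\theta-\ell)}{\theta}.
\]
\end{theorem}

By linearization, this determines $\nu_\theta(Q)$ for every $Q$. The next theorem connects it with the random matrices.

\begin{theorem}\label{thm:lsd}
Let $\theta>0$, let Assumption 1 or 2 hold, and let $Q$ be a self-adjoint $d\times d$ matrix of polynomials.

\noindent(i) The LSD $\mu_{Q,\theta}$ of $Q(\mathbf A_n^\theta)$ exists and does not depend on the input distributions.

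\noindent(ii) For every $\lambda\in\R$, almost surely,
\[
\mu_{Q,\theta}(\{\lambda\})=\frac1d\,\nu_\theta(Q-\lambda I_d)=\lim_{n\to\infty}\frac{\nul\big(Q(\mathbf A_n^\theta)-\lambda I\big)}{dn}.
\]
\end{theorem}

For free semicircular variables, which describe the limit of independent Wigner matrices, the mass at $\lambda$ is $1-\ncrk(Q-\lambda I_d)/d$ \cite[Theorem 1.1]{MSY}. Hankel matrices give the same answer.

\begin{theorem}\label{thm:half}
(i) If $\theta\le1/2$, then $\nu_\theta(Q)=d-\ncrk Q$ for every $r$ and every $d\times d$ matrix of polynomials $Q$.

\noindent(ii) Let $k\ge1$, $r=2k+1$ and $d=\binom{2k+1}{k}$. Let $e_1,\dots,e_r$ be a basis of $\CC^r$, and let $L=\sum_a(e_a\wedge\cdot\,)X_a$ be the pencil from $\Lambda^k\CC^r$ to $\Lambda^{k+1}\CC^r$. Then $\ncrk L=d$, while
\[
\nu_\theta(L)=d\Big(1-\frac{k+1}{(2k+1)\theta}\Big)_+\qquad(0<\theta\le1).
\]
\end{theorem}

Thus for $1/2<\theta\le1$ and large $k$, the self-adjoint pencil $\left(\begin{smallmatrix}0&L\\ L^*&0\end{smallmatrix}\right)$ has an atom at zero that is absent for Wigner matrices. For $\theta>1$ the same is true of $Q=X_1$.

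\begin{remark}
For a pencil without constant term, $h(L)$ is the commutative rank $\max_y\rank L(y)$. Take $\theta=1/2$, $U=\CC^d$ and $W=0$ in Theorem \ref{thm:formula}(i). With Theorem \ref{thm:half}(i) this gives $\ncrk L\le2h(L)$, the inequality of Fortin and Reutenauer \cite{FR}. So their factor $2$ corresponds to the value $\theta=1/2$ at which the link function begins to wrap around. The pencils in Theorem \ref{thm:half}(ii), and the fact that they have full noncommutative rank, are from \cite{Lan,DM}.
\end{remark}

For scalar polynomials the maximization can be carried further. We may assume that the constant term is zero. Let $\langle\theta\rangle$ be the distance from $\theta$ to $\{1,2,3,\dots\}$.

\begin{theorem}\label{thm:scalar}
Let Assumption 1 or 2 hold, and let $p\ne0$ be a self-adjoint polynomial with $p(0)=0$. For every $\theta>0$, the measure $\mu_{p,\theta}$ has no atom outside zero. Moreover:

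\noindent(i) If $p(\xi)\ne0$, then $\mu_{p,\theta}(\{0\})=(1-1/\theta)_+$.

\noindent(ii) If $p(\xi)=0$ and $p$ is homogeneous, there is an integer $b(p)\ge4$ such that for all $\theta>0$,
\[
\mu_{p,\theta}(\{0\})=1-\theta^{-1}\min\{\theta,\,1,\,b(p)\langle\theta\rangle\}.
\]

\noindent(iii) In all cases $\mu_{p,\theta}(\{0\})\le1-\theta^{-1}\min\{\theta,1,4\langle\theta\rangle\}$. Equality holds for $p=\mathrm i(X_1^2X_2-X_2X_1^2)$.

In particular, for $r\ge2$, all non-constant self-adjoint polynomials in $\mathbf A_n^\theta$ have atomless LSDs if and only if $\theta\le4/5$.
\end{theorem}

\section{Generic nullity}\label{sec:generic}
We begin with two lemmas from linear algebra. Let $\Phi(\zeta)$ be a linear map on an $N$-dimensional space $F$, depending polynomially on $\zeta\in\CC^q$. For a subspace $V\subset F$ put $\rho(V)=\max_\zeta\rank\Phi(\zeta)|_V$. Each maximum is attained on a non-empty Zariski open set, so one $\zeta$ serves for any four subspaces. Hence
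\begin{equation}\label{eq:submod}
\rho(V+V')+\rho(V\cap V')\le\rho(V)+\rho(V').
\end{equation}
The same inequality follows for the function $V\mapsto h(C|_V)$.

\begin{lemma}\label{lem:sym}
Let $F=F_1\oplus F_2$, let $c_1,c_2\in\R$, and let $\rho$ satisfy \eqref{eq:submod} and take finitely many values. Among the subspaces $V=V_1\oplus V_2$, $V_i\subset F_i$, that maximize $c_1\dim V_1+c_2\dim V_2-\rho(V)$, there is one that is invariant under every invertible map $T_1\oplus T_2$ preserving $\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq:submod}, the sum of two maximizers is a maximizer. So there is a unique largest maximizer, and it is invariant.
\end{proof}

\begin{lemma}\label{lem:gen}
For every $s$ there are $\zeta_1,\dots,\zeta_s\in\CC^q$ with the following property. For every subspace $V$, we have $\rank\Phi(\zeta_i)|_V=\rho(V)$ for all but at most $N^2$ indices $i$.
\end{lemma}
\begin{proof}
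Call $\zeta$ bad for $V$ if $\rank\Phi(\zeta)|_V<\rho(V)$. This is a constructible condition on $(V,\zeta)$, and for each $V$ the bad points form a set of dimension at most $q-1$. Put $t=N^2$. Each Grassmannian of $F$ has dimension less than $t$. So the $t$-tuples of points that are all bad for a common $V$ form a constructible set of dimension less than $t+t(q-1)=tq$. A generic $s$-tuple has no subtuple in this set.
\end{proof}

Let $C=[C_1,C_2]$ be a pencil with domain $E=E_1\oplus E_2$. Write $m=n_1+n_2$ with $n_1,n_2\ge0$, and split $\Z/m\Z$ into the arcs $I_1=\{0,\dots,n_1-1\}$ and $I_2=\{n_1,\dots,m-1\}$. For a tuple $R\in\cH(m,m)^r$ of Reverse Circulant matrices, let
\[
K(R)=\big\{(f_j)\in E\otimes\CC^m:\ f_j\in E_i\text{ for }j\in I_i\ (i=1,2),\ \ C(R)f=0\big\}.
\]

\begin{prop}\label{prop:key}
We have $\min_R\dim K(R)=m\,\kappa_C(n_1/m)+O(\sqrt m)$, where the implied constant depends only on $C$.
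\end{prop}

For the upper bound we choose $R$ with piecewise constant Fourier coefficients. The kernel is then described by a vector bundle that is almost invariant under a rotation. A large gap in the splitting type of this bundle produces an exactly invariant subbundle. This is a difference version of an argument that is familiar for connections with few poles; see \cite{AB}.

\begin{proof}
Let $\omega=e^{2\pi\mathrm i/m}$. A Reverse Circulant matrix sends the vector $(\omega^{jk})_j$ to a multiple of $(\omega^{-jk})_j$. So $R$ is similar to a direct sum of at most $m/2$ tuples $\xi(y,y')$ and at most two scalar tuples. Hence
\[
\rank C|_{U\oplus W}(R)\le m\,h(C|_{U\oplus W})+O(1).
\]
The vectors with values in $U$ on $I_1$ and in $W$ on $I_2$ form a space of dimension $n_1\dim U+n_2\dim W$. This proves the lower bound. We prove the upper bound in four steps.

\vskip5pt
\noindent\textbf{Step 1: an interpolation problem.} Let $J$ be the permutation matrix of $j\mapsto n_1-1-j$ modulo $m$. This reflection preserves $I_1$ and $I_2$. If $S_a$ is a circulant matrix, then $R_a=S_aJ=JS_a^T$ is Reverse Circulant. The three tuples
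\[
\begin{pmatrix}0&S_a\\ S_a^T&0\end{pmatrix},\qquad
\begin{pmatrix}0&R_a\\ R_a&0\end{pmatrix},\qquad
\begin{pmatrix}R_a&0\\ 0&-R_a\end{pmatrix}
\]
are similar. The first similarity is $\mathrm{diag}(I,J)$ and the second is a constant $2\times2$ matrix. Both respect the two arcs.

Put $F_i=E_i\otimes\CC^2$, $F=F_1\oplus F_2$, $N=\dim F$ and $\Phi(y,y')=C(\xi(y,y'))$. After taking Fourier transforms, $\dim K(R)+\dim K(-R)$ equals the dimension of the space $\widetilde K$ of polynomials $f(z)=\sum_{j=0}^{m-1}f_jz^j$ such that
\begin{equation}\label{eq:interp}
f_j\in F_i\ \text{ for }j\in I_i,\qquad \Phi_kf(\omega^k)=0\ \text{ for }k\in\Z/m\Z.
\end{equation}
Here $\Phi_k=\Phi(\lambda_k,\lambda_{-k})$, and $\lambda_k\in\CC^r$ lists the eigenvalues of $S_1,\dots,S_r$ at frequency $k$. The $\lambda_k$ can be chosen freely.

\vskip5pt
\noindent\textbf{Step 2: the choice of $\lambda_k$.} Let $s=\lceil\sqrt m\rceil$ and take $\zeta_1,\dots,\zeta_s\in\CC^{2r}$ from Lemma \ref{lem:gen}. Divide $\{k:0<k<m/2\}$ into $s$ intervals, each of length at most $s$. Set $(\lambda_k,\lambda_{-k})=\zeta_i$ on the $i$-th interval, and set $\lambda_k=0$ if $k\equiv-k$. Then $\Phi_k\ne\Phi_{k+1}$ for only $t\le2s+2$ values of $k$.

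Exchanging $y$ and $y'$ conjugates $\xi$ by the flip of $\CC^2$. So the exchanged points also have the property in Lemma \ref{lem:gen}. Therefore, uniformly over subspaces $V\subset F$,
\begin{equation}\label{eq:ranksum}
\sum_k\rank\Phi_k|_V\ge m\rho(V)-O(\sqrt m).
\end{equation}

\vskip5pt
\noindent\textbf{Step 3: the vector bundle.} Consider the sheaf on $\mathbb P^1$ of rational functions $f=(f^1,f^2)$ with values in $F_1\oplus F_2$, subject to the following local conditions. They are regular away from $0$ and $\infty$. At $0$ we require $f^1=O(1)$ and $f^2=O(z^{n_1})$. At $\infty$ we require $f^1=O(z^{n_1-1})$ and $f^2=O(z^{m-1})$. This sheaf is isomorphic to $(F_1\otimes\cO(n_1-1))\oplus(F_2\otimes\cO(n_2-1))$.

Let $\cE$ be the subsheaf cut out by the conditions $\Phi_kf(\omega^k)=0$. It is locally free of rank $N$, and $H^0(\cE)=\widetilde K$. By the Birkhoff--Grothendieck theorem,
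\[
\cE\cong\cO(a_1)\oplus\dots\oplus\cO(a_N),\qquad a_1\ge\dots\ge a_N.
\]
Put $a_{N+1}=-\infty$. Let $i$ be the largest index with $a_i\ge0$ and $a_i>a_{i+1}+t$, and let $i=0$ if there is none. Let $\cV\subset\cE$ be the sum of the first $i$ summands. For $j>i$, either $a_j<0$ or $a_j\le a_{j+1}+t$. Downward induction gives $a_j\le Nt$ for all $j>i$. Thus
\begin{equation}\label{eq:h0}
\dim\widetilde K\le\dim H^0(\cV)+N(Nt+1).
\end{equation}

Let $G\subset F\otimes\CC(z)$ be the generic fibre of $\cV$, and let $\sigma f(z)=f(\omega z)$. We claim that $\sigma G\subset G$. The rotated sheaf $\sigma\cE$ is defined by the same conditions as $\cE$, except that $\Phi_{k+1}$ replaces $\Phi_k$ at $\omega^k$. Hence $\sigma\cE\subset\cE(\Delta)$, where $\Delta$ is the sum of the $t$ points $\omega^k$ with $\Phi_k\neq\Phi_{k+1}$. The induced map $\sigma\cV\to(\cE/\cV)(\Delta)$ goes from a sum of line bundles of degrees at least $a_i$ to a sum of line bundles of degrees at most $a_{i+1}+t$. It is therefore zero, which proves the claim.

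Since $a_1,\dots,a_i\ge0$, the space $G$ is spanned over $\CC(z)$ by global sections $f=\sum_{j<m}f_jz^j$ of $\cV$. For such a section,
\[
f_jz^j=\frac1m\sum_{k=0}^{m-1}\omega^{-jk}\sigma^kf\in G.
\]
So $G$ is spanned by constant vectors, each of which lies in $F_1$ or in $F_2$. That is, $G=V\otimes\CC(z)$ for some $V=V_1\oplus V_2$ with $V_1\subset F_1$ and $V_2\subset F_2$.

As $\cV$ is a direct summand of $\cE$, it consists of all the $V$-valued sections of $\cE$. We get an exact sequence
\[
0\to\cV\to(V_1\otimes\cO(n_1-1))\oplus(V_2\otimes\cO(n_2-1))\to\bigoplus_k\Phi_k(V)\to0,
\]
where $\Phi_k(V)$ is supported at $\omega^k$. Also $H^1(\cV)=0$. Taking Euler characteristics and using \eqref{eq:ranksum} and \eqref{eq:h0}, we obtain
\begin{equation}\label{eq:upper}
\dim\widetilde K\le\max_{V_1,V_2}\big\{n_1\dim V_1+n_2\dim V_2-m\rho(V_1\oplus V_2)\big\}+O(\sqrt m).
\end{equation}

\vskip5pt
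\noindent\textbf{Step 4: symmetry.} Conjugation by $\mathrm{diag}(c,1)$ sends $\xi(y,y')$ to $\xi(cy,y'/c)$, and conjugation by the flip sends it to $\xi(y',y)$. So these matrices, acting on the factor $\CC^2$ of $F$, preserve $\rho$. They generate the algebra of all $2\times2$ matrices. By Lemma \ref{lem:sym}, the maximum in \eqref{eq:upper} is attained at some $V_1=U\otimes\CC^2$ and $V_2=W\otimes\CC^2$. It therefore equals $2m\kappa_C(n_1/m)$. One of $R$ and $-R$ now gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
By linearization and Lemma \ref{lem:div}, it suffices to prove (i) and (ii). Let $m=\lfloor n/\theta\rfloor$. Let $B\in\cH(n,m)^r$ and $R\in\cH(m,m)^r$ be formed from the same inputs.

\vskip5pt
\noindent\textbf{Case I: $\theta\le1$.} Take $n_1=n$ and $C=[L,I_d]$. The matrix $B_a$ is the $I_1\times I_1$ corner of $R_a$. So a vector $f^1$ supported on $I_1$ is in $\ker L(B)$ exactly when $L(R)f^1$ is supported on $I_2$. Hence $\ker L(B)\cong K(R)$, and Proposition \ref{prop:key} gives $\nu_\theta(L)=\kappa_C(\theta)/\theta$. The second expression follows from $h(C|_{U\oplus W})=\dim W+h(L_{U,W})$.

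\vskip5pt
\noindent\textbf{Case II: $\theta\ge1$.} For large $n$ we have $n=\ell m+n_1$ with $0\le n_1<m$, and $n_1/m\to\theta-\ell$. Let $Z$ be the $n\times m$ matrix whose $(i,j)$ entry is $1$ if $i\equiv j\pmod m$ and $0$ otherwise. Then $B_a=ZR_aZ^T$. The matrix $D=Z^TZ$ is diagonal, with entries $\ell+1$ on $I_1$ and $\ell$ on $I_2$. Now $B_aZ=ZR_aD$, and $B_a$ vanishes on $\ker Z^T$, which is a complement of the range of $Z$. Therefore
\[
\nul L(B)=(n-m)\nul M_0+\nul L(RD).
\]
Splitting a vector into its parts on $I_1$ and $I_2$ identifies $\ker L(RD)$ with $K(R)$ for $C=[L((\ell+1)X),L(\ell X)]$. Proposition \ref{prop:key} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
(i) By linearization we may assume that $Q=L$ is a pencil. For $\theta\le1/2$, the space $\cH(n,\lfloor n/\theta\rfloor)$ consists of all Hankel matrices. So $\nu_\theta(L)$ is constant on $(0,1/2]$, and we may compute it for $\theta$ close to zero. Then the maximum in Theorem \ref{thm:formula}(i) is attained at a pair with $h(L_{U,W})=0$. This condition means that $M_aU\subset W$ for $0\le a\le r$. Now apply \eqref{eq:cohn}.

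(ii) The action of $GL_r(\CC)$ on $\Lambda^k\CC^r\oplus\Lambda^{k+1}\CC^r$ transforms $C=[L,I_d]$ by an invertible linear change of the variables. It therefore preserves the function $V\mapsto h(C|_V)$. Both exterior powers are irreducible. By Lemma \ref{lem:sym}, we may take each of $U$ and $W$ to be zero or the whole space. This gives $\nu_\theta(L)=(d-h(L)/\theta)_+$. Exterior multiplication by a non-zero vector has rank $\binom{2k}k$ on $\Lambda^k\CC^r$, so $h(L)=\binom{2k}{k}=d(k+1)/(2k+1)$. In particular $\nu_{1/2}(L)=0$, and so $\ncrk L=d$ by (i).
\end{proof}

\section{The LSD}\label{sec:lsd}
We shall use the following consequence of telescoping. There is a constant $c_Q$ such that, for any two tuples of matrices of the same size,
\begin{equation}\label{eq:tele}
\rank\big(Q(B)-Q(B')\big)\le c_Q\sum_a\rank(B_a-B'_a).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lsd}(i)]
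The limiting moments of a polynomial of high degree need not satisfy Carleman's condition, so we truncate the matrices. Let $\chi_T(x)=\max(-T,\min(x,T))$, and let $\|\cdot\|_q$ be the Schatten norm for the normalized trace. We first show that all normalized mixed traces of $\chi_T(A_1),\dots,\chi_T(A_r)$ converge almost surely, to limits that do not depend on the input distributions.

\vskip5pt
\noindent\textbf{Case I: Assumption 1.} Expand $n^{-1}\tr(A_{a_1}\cdots A_{a_k})$ as a sum over circuits $\pi(0),\dots,\pi(k)=\pi(0)$. Call $(\pi(j-1)+\pi(j))\bmod m$ the value of step $j$. Each input appears a bounded number of times in each row, so three known counts apply.
\begin{itemize}
\item There are $o(n^{1+k/2})$ circuits in which every value is repeated and some value occurs at least three times \cite[Lemma 1]{BS}.
\item For each pairing of the steps, the number of circuits whose values coincide according to that pairing, divided by $n^{1+k/2}$, converges \cite[Theorem 2.1]{BBM}.
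\item There are $O(n^{2k+2})$ quadruples of circuits in which every value is repeated and each circuit shares a value with another \cite[Lemma 2]{BS}.
\end{itemize}
As in \cite{BHS}, the first two counts show that the expected normalized trace converges. Its limit is a sum over the pairings that join only steps with equal $a_j$. The third count bounds the fourth central moment by $O(n^{-2})$. So the normalized mixed traces of $A_1,\dots,A_r$ converge almost surely.

The moments of $F_\theta$ are bounded by those of a Gaussian law \cite{BBM}. Hence polynomials are dense in $L^q(F_\theta)$ for $1\le q<\infty$. For each polynomial $\psi$, almost surely,
\[
\|\chi_T(A_a)-\psi(A_a)\|_q\to\|\chi_T-\psi\|_{L^q(F_\theta)}.
\]
The claim now follows from H\"older's inequality for traces.

\vskip5pt
\noindent\textbf{Case II: Assumption 2.} Given $\epsilon>0$, truncate and standardize the inputs to get bounded inputs $\tilde x_i^{(a)}$ with $\E(x_i^{(a)}-\tilde x_i^{(a)})^2\le\epsilon^2$. Let $\tilde A_a$ be the corresponding matrices. Each of the $m$ inputs occurs $O(n)$ times. The strong law gives $\limsup\|A_a-\tilde A_a\|_2\le c\epsilon$ almost surely, with $c$ depending only on $\theta$. Since $\chi_T$ is $1$-Lipschitz, $\|\chi_T(A_a)-\chi_T(\tilde A_a)\|_2\le\|A_a-\tilde A_a\|_2$. The claim follows from Case I on letting $\epsilon\to0$.

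\vskip5pt
The matrices $Q(\chi_T(A_1),\dots,\chi_T(A_r))$ have bounded norm, so the claim shows that they have a universal LSD. In both cases $\limsup\|A_a\|_2\le c$ almost surely. Hence $\limsup n^{-1}\rank(A_a-\chi_T(A_a))\le c^2/T^2$. By \eqref{eq:tele} and eigenvalue interlacing, truncation changes the distribution function of the ESD by $O(T^{-2})$, uniformly, for all large $n$. Letting $T\to\infty$ and using the completeness of the L\'evy metric proves (i).
\end{proof}

For part (ii) we must exclude an accumulation of small eigenvalues. As in L\"uck's approximation theorem \cite{Luc}, this is done by bounding a determinant from below. The matrices built in Section \ref{sec:generic} come with no such bound. We therefore freeze them at a fixed size and then enlarge them by a tensor product.

\begin{proof}[Proof of Theorem \ref{thm:lsd}(ii)]
We may take $\lambda=0$. Write $\mu=\mu_{Q,\theta}$. By \eqref{eq:nu} and weak convergence, almost surely,
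\[
\nu_\theta(Q)\le\liminf\frac{\nul Q(\mathbf A_n^\theta)}n\le\limsup\frac{\nul Q(\mathbf A_n^\theta)}n\le d\,\mu(\{0\}).
\]
It remains to prove that $d\,\mu(\{0\})\le\nu_\theta(Q)$. By (i), we may use Gaussian inputs and any subsequence of sizes.

\vskip5pt
\noindent\textbf{Step 1: a well conditioned point.} Fix a large $n_0$ and put $m_0=\lfloor n_0/\theta\rfloor$. Let $k_0$ be the largest rank of $Q$ on $\cH(n_0,m_0)^r$. It is attained on a non-empty Zariski open set. So there is a real tuple $B$ in this space with $\rank Q(B)=\rank Q(-B)=k_0$. Choose $\epsilon_0\in(0,1)$ below all the non-zero singular values of $Q(B)$ and $Q(-B)$.

The fractional part of $n/(\theta m_0)$ is less than $1/m_0$ for infinitely many $n$. We keep only these $n$. For them $m=\lfloor n/\theta\rfloor=gm_0$ with $g$ an integer, and $|n-gn_0|\le\theta g$.

Let $J_g$ be the $g\times g$ matrix with ones on the antidiagonal. If $B_a$ has inputs $\beta_0,\dots,\beta_{m_0-1}$, then $B_a\otimes J_g$ belongs to $\cH(gn_0,m)$. Its input equals $\beta_j$ at position $gj+g-1$ and vanishes at all other positions. Let $B'\in\cH(n,m)^r$ be formed from these same inputs.

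Since $J_g$ has eigenvalues $\pm1$, the matrix $Q(B\otimes J_g)$ is unitarily equivalent to a direct sum of $g$ matrices $Q(\pm B)$. One of $B'_a$ and $B_a\otimes J_g$ is a corner of the other. Padding the smaller one with zeros and using \eqref{eq:tele}, we find that $Q(B')$ has at least
\[
N=g(k_0-c_0)
\]
eigenvalues of modulus at least $\epsilon_0$. Here $c_0$ is an integer depending only on $Q$ and $\theta$. We shall show that
\begin{equation}\label{eq:goal}
d\,\mu(\R\setminus\{0\})\ge\lim_n\frac Nn=\frac{k_0-c_0}{\theta m_0}.
\end{equation}
As $n_0\to\infty$ the right side tends to $d-\nu_\theta(Q)$, so this will finish the proof. We may assume that $N>0$. The constants below may depend on $n_0$ and $B$, but not on $n$.

\vskip5pt
\noindent\textbf{Step 2: a determinant.} Expand each input vector in the real trigonometric orthonormal basis of $\R^m$. This writes $\mathbf A_n^\theta=\mathbf A(G)$, where $G$ is a standard Gaussian vector in $\R^{rm}$ and $t\mapsto\mathbf A(t)$ is linear. Each coordinate of $t$ multiplies a matrix of rank at most two. Each input vector of $B'$ has at most $m_0$ non-zero terms, and the basis vectors have entries bounded by $\sqrt{2/m}$. Hence $B'=\mathbf A(t^0)$ with $\max_j|t^0_j|\le c_1$.

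Let the columns of $Z$ be $N$ orthonormal eigenvectors of $Q(B')$ whose eigenvalues have modulus at least $\epsilon_0$. Put
\[
\Psi(t)=\det\big(Z^*Q(\mathbf A(t))Z\big).
\]
Then $|\Psi(t^0)|\ge\epsilon_0^N$. As a polynomial in a single coordinate, $Q(\mathbf A(t))$ has bounded degree, and its non-constant coefficients have bounded rank. So the degree of $\Psi$ in each coordinate is bounded by a constant.

For a standard Gaussian variable $G_1$ we have
\[
\inf_{w\in\CC}\big\{\E\log|G_1-w|-\log(c_1+|w|)\big\}>-\infty.
\]
By factoring, every polynomial $\psi$ in one variable of bounded degree satisfies $\E\log|\psi(G_1)|\ge\log|\psi(u)|-c_2$ for all $|u|\le c_1$. We apply this to one coordinate at a time, which is allowed because $\log^+|\Psi|$ is integrable. The result is
\begin{equation}\label{eq:logdet}
\E\log|\Psi(G)|\ge N\log\epsilon_0-c_2rm\ge-c_3n.
\end{equation}

\vskip5pt
\noindent\textbf{Step 3: small eigenvalues.} For $0<\delta<1$, let $N_\delta$ be the number of eigenvalues of $Q(\mathbf A_n^\theta)$ of modulus at least $\delta$. The number $|\Psi(G)|$ is at most the product of the $N$ largest singular values of this matrix. Therefore
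\[
\log|\Psi(G)|\le\tr Q(\mathbf A_n^\theta)^2-(N-N_\delta)\log(1/\delta).
\]
The trace has expectation $O(n)$. With \eqref{eq:logdet} this gives $\E N_\delta\ge N-c_4n/\log(1/\delta)$. By weak convergence and Fatou's lemma,
\[
d\,\mu(\{|x|\ge\delta\})\ge\limsup_n\frac{\E N_\delta}n\ge\frac{k_0-c_0}{\theta m_0}-\frac{c_4}{\log(1/\delta)}.
\]
Letting $\delta\to0$ proves \eqref{eq:goal}.
\end{proof}

\section{Scalar polynomials}\label{sec:scalar}
For a complex vector space $U$, write $U^\D=U\otimes\D$. This is a right vector space over $\D$, and matrices over $\D$ act on it from the left. By Lemma \ref{lem:div} and \eqref{eq:kappa},
\begin{equation}\label{eq:ends}
\kappa_C(1)=\dim_\D\ker C_1(\xi),\qquad\kappa_C(0)=\dim_\D\ker C_2(\xi).
\end{equation}

We first define $b(p)$. Let $p\ne0$ be homogeneous of degree $k$, with $p(\xi)=0$. Choose a factorization
\[
p=P_1P_2\cdots P_k,\qquad P_i=\sum_aP_{i,a}X_a,\qquad P_{i,a}:Y_i\to Y_{i-1},
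\]
where the $Y_i$ are finite dimensional and $Y_0=Y_k=\CC$. One always exists: for $0<i<k$, give $Y_i$ one coordinate for each monomial of $p$. Put $P_{(j,i]}=P_{j+1}(\xi)\cdots P_i(\xi)$, the empty product being the identity. Call a system of subspaces $U_i,W_i\subset Y_i$ \emph{admissible} if
\begin{equation}\label{eq:adm}
U_0=0,\qquad W_k=Y_k,\qquad P_{(j,i]}W_i\subset U_j^\D\quad\text{for }0\le j\le i\le k.
\end{equation}
In particular $W_i\subset U_i$. The \emph{cost} of the system is $\sum_i\dim(U_i/W_i)$. Since $p(\xi)=0$, taking $U_i=Y_i$ and $W_i=0$ for $0<i<k$ gives an admissible system. Let $b(p)$ be the least cost of an admissible system. The next lemma shows in particular that it does not depend on the factorization.

\begin{lemma}\label{lem:b}
For every $\theta>0$ we have $\nu_\theta(p)=1-\theta^{-1}\min\{\theta,1,b(p)\langle\theta\rangle\}$.
\end{lemma}
\begin{proof}
Define a square pencil $L$ from $\bigoplus_{i=1}^kY_i$ to $\bigoplus_{i=0}^{k-1}Y_i$ by
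\[
(Lf)_i=f_i-P_{i+1}f_{i+1}\quad(0\le i<k),\qquad\text{where }f_0=0.
\]
Then $\nul L(B)=\nul p(B)$ for all $B$, and the constant term of $L$ has nullity one.

For $w\in Y_i$, let $\hat w$ have components $P_{(j,i]}w$ for $1\le j\le i$ and zero for $j>i$. Back substitution gives two facts. The kernel of $L(\xi)$ is $v\D$, where $v=\hat w$ for $w=1\in Y_k$. For $w\in Y_i$ with $i<k$, the equation $L(\xi)f=w$ is solvable exactly when $P_{(0,i]}w=0$, and its solutions are then $\hat w+v\D$.

Let $C$ be the pencil attached to $L$ in Theorem \ref{thm:formula}. If $T_t$ multiplies each $Y_i$ by $t^i$, then $L(X)T_t=T_tL(tX)$. By Lemma \ref{lem:sym} we may restrict \eqref{eq:kappa} to graded subspaces $U=\bigoplus U_i$ and $W=\bigoplus W_i$. Each pair $(U,W)$ defines an affine function of $\alpha$. Its values at $0$ and $1$ are integers, and by \eqref{eq:ends} they are at most $1$. So it can be positive somewhere on $[0,1]$ only if it equals $1$ at an endpoint.

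Call the pair \emph{tight} if its function equals $1$ at $\alpha=1$. The function is then
\begin{equation}\label{eq:line}
1-(1-\alpha)(\dim U-\dim W).
\end{equation}
Rescaling the variables does not change $h$, so we may assume that $C_1=L$. Since $h(C|_{U\oplus W})\ge h(L|_U)\ge\dim U-1$, the pair is tight exactly when
\begin{equation}\label{eq:tight}
v\in U^\D\qquad\text{and}\qquad C_2(\xi)W\subset L(\xi)U^\D.
\end{equation}
With $U_0=0$, the first condition is \eqref{eq:adm} for $i=k$.

\vskip5pt
\noindent\textbf{Case I: $\theta\le1$.} Here $C_2=I$. The second condition in \eqref{eq:tight} says that $P_{(0,i]}w=0$ and $\hat w\in U^\D$ for all $w\in W_i$, $i<k$. This is \eqref{eq:adm} for $i<k$. So tight pairs correspond to admissible systems. The space $U$ includes level $k$ and $W$ does not, so $\dim U-\dim W$ is the cost plus one. The endpoint $\alpha=0$ contributes nothing, because $\kappa_C(0)=0$. Hence $\kappa_C(\theta)=(\theta-b(p)(1-\theta))_+$, which gives the stated formula.

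\vskip5pt
\noindent\textbf{Case II: $\theta\ge1$.} Here $C_2=L(cX)$ with $c=\ell/(\ell+1)$. For $w\in Y_k$ we have $C_2(\xi)w=cL(\xi)w$. As $U_k=Y_k$, there is no restriction on $W_k$, and the best choice is $W_k=Y_k$. For $w\in Y_i$ with $0<i<k$,
\[
C_2(\xi)w=cL(\xi)w+(1-c)w.
\]
Since $c\ne1$, this lies in $L(\xi)U^\D$ exactly when $P_{(0,i]}w=0$ and $cw+(1-c)\hat w\in U^\D$. Because $U$ is graded, the last condition is equivalent to $\hat w\in U^\D$. We recover \eqref{eq:adm} with $W_0=0$, and now $\dim U-\dim W$ equals the cost.

The endpoint $\alpha=0$ is treated in the same way, with the two blocks of $C$ exchanged and $c=(\ell+1)/\ell$. By \eqref{eq:line},
\[
\kappa_C(\alpha)=\max\{0,\ 1-b(p)(1-\alpha),\ 1-b(p)\alpha\}.
\]
Theorem \ref{thm:formula}(ii) now gives the stated formula.
\end{proof}

The threshold $4/5$ comes from the following bound.

\begin{lemma}\label{lem:four}
We have $b(p)\ge4$.
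\end{lemma}
\begin{proof}
Take an admissible system of least cost and put $b_i=\dim(U_i/W_i)$. Then $b_0=b_k=0$. The $\xi_a$ are linearly independent over $\CC$, so \eqref{eq:adm} gives $P_{i,a}W_i\subset U_{i-1}$ for all $a$. If all the $b_i$ were zero, every coefficient $P_{1,a_1}\cdots P_{k,a_k}$ of $p$ would vanish. So some $b_i$ is positive. We prove three claims for $0<i<k$, each by lowering the cost if it fails.

\vskip5pt
\noindent\emph{(a) If $b_{i-1}=b_{i+1}=0$, then $b_i=0$.} The $r^2$ products $\xi_a\xi_{a'}$ are also linearly independent. Hence $P_{i,a}P_{i+1,a'}U_{i+1}\subset U_{i-1}$ for all $a,a'$. Let $V=\sum_aP_{i+1,a}U_{i+1}$. Then $P_{i+1}(\xi)U_{i+1}\subset V^\D$ and $P_i(\xi)V\subset W_{i-1}^\D$. So the system stays admissible when both $U_i$ and $W_i$ are replaced by $V$.

\vskip5pt
\noindent\emph{(b) If $b_{i+1}=0$, then $b_i\ne1$.} Suppose that $U_i=W_i\oplus\CC e$. If $P_{i+1}(\xi)U_{i+1}\subset W_i^\D$, we can replace $U_i$ by $W_i$. Otherwise there is $u\in U_{i+1}=W_{i+1}$ with $P_{i+1}(\xi)u=e\delta+w$, where $w\in W_i^\D$ and $0\ne\delta\in\D$. For every $j\le i$,
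\[
P_{(j,i]}e=\big(P_{(j,i+1]}u-P_{(j,i]}w\big)\delta^{-1}\in U_j^\D.
\]
So we can replace $W_i$ by $U_i$.

\vskip5pt
\noindent\emph{(c) If $b_{i-1}=0$, then $b_i\ne1$.} Suppose again that $U_i=W_i\oplus\CC e$. If $P_i(\xi)e\in U_{i-1}^\D=W_{i-1}^\D$, we can replace $W_i$ by $U_i$. Otherwise, take any $j>i$ and $u\in W_j$, and write $P_{(i,j]}u=e\delta+w$ with $w\in W_i^\D$. Applying $P_i(\xi)$ gives $P_i(\xi)e\,\delta\in U_{i-1}^\D$, which forces $\delta=0$. So we can replace $U_i$ by $W_i$.

\vskip5pt
Now consider a maximal run of consecutive indices with $b_i>0$. By (a), its first and last indices are different. By (b) and (c), each of them has $b_i\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
By Theorem \ref{thm:lsd}, $\mu_{p,\theta}(\{\lambda\})=\nu_\theta(q)$ with $q=p-\lambda$. Suppose first that $q(\xi)\ne0$, which always holds when $\lambda\ne0$. Let $L$ be a linearization of $q$. By Lemma \ref{lem:div}, $L(c\xi)$ is invertible for every $c\ne0$. By \eqref{eq:ends}, the function $\kappa_C$ in Theorem \ref{thm:formula} vanishes at $0$ and $1$. It is convex and non-negative, so it vanishes identically. Thus $\nu_\theta(q)=(1-1/\theta)_+\nul q(0)$. This proves (i), and shows that there are no atoms outside zero.

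Part (ii) follows from Lemmas \ref{lem:b} and \ref{lem:four}.

For (iii), let $p_*$ be the homogeneous part of $p$ of top degree $k$. Since $t^{-k}p(tB)\to p_*(B)$ as $t\to\infty$, we have $\nul p(tB)\le\nul p_*(B)$ for large $t$. Hence $\nu_\theta(p)\le\nu_\theta(p_*)$, and the inequality follows from (i) or (ii) applied to $p_*$. Finally, $\xi_1^2$ is a scalar matrix, so it commutes with $\xi_2$. Also
\[
X_1^2X_2-X_2X_1^2=\begin{pmatrix}X_1&X_2\end{pmatrix}\begin{pmatrix}0&X_1\\-X_1&0\end{pmatrix}\begin{pmatrix}X_1\\X_2\end{pmatrix}.
\]
This factorization has $\dim Y_1+\dim Y_2=4$. So $b(p)=4$ for $p=\mathrm i(X_1^2X_2-X_2X_1^2)$. The last assertion of the theorem holds because the bound in (iii) is zero exactly when $\theta\le4/5$.
\end{proof}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\theta$ & $(0,\frac45]$ & $[\frac45,1]$ & $[1,\frac54]$ & $[\frac54,\frac74]$ & $[\frac74,2]$\\
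\hline
Mass at zero & $0$ & $5-\frac4\theta$ & $\frac4\theta-3$ & $1-\frac1\theta$ & $5-\frac8\theta$\\
\hline
\end{tabular}
\vskip5pt
\caption{The atom of the LSD of $\mathrm i(A_1^2A_2-A_2A_1^2)$.}
\label{table:atom}
\end{table}

\begin{exm}
Table \ref{table:atom} lists the atom of the extremal polynomial for $\theta\le2$. Its mass is $1$ at the integers, where the matrices half commute. For $\theta>1$ it exceeds the mass $1-1/\theta$ of a single matrix exactly when $\theta$ is at distance less than $1/4$ from an integer. In contrast, $\xi_1\xi_2\pm\xi_2\xi_1\ne0$. So the LSDs of $A_1A_2+A_2A_1$ and $\mathrm i(A_1A_2-A_2A_1)$ are atomless for all $\theta\le1$.
\end{exm}

\end{document}
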